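# Constant-Factor Approximation in Quasi-Polynomial Time for Non-Uniform Buy-at-Bulk Network Design in Minor-Free Graphs with Polynomial Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In non-uniform buy-at-bulk network design, each node and edge of an undirected graph has its own cost function with economies of scale, and $h$ demand pairs must be routed at minimum total cost. In general graphs the best possible approximation ratio is $\Theta(\log h)$. We show that the ratio drops to an absolute constant in planar graphs, and in all graphs that exclude a fixed minor, if the demands are polynomially bounded integers and quasi-polynomial time is allowed. For concave cost functions we obtain a $(2+\epsilon)$-approximation for the multi-commodity problem and a $(1+\epsilon)$-approximation for the single-sink problem. For monotone sub-additive functions the ratios are $3+\epsilon$ and $2+\epsilon$. We also show that the multi-commodity problem with node costs is APX-hard in series-parallel graphs. The main tool is a separator that splits a network into two balanced parts and nearly preserves both its fixed cost and its distances at every scale.

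## 1 Introduction

Network capacity is usually cheaper per unit when bought in quantity. Routes therefore gain from sharing equipment, although sharing makes them longer. Buy-at-bulk network design models this trade-off. In its *non-uniform* version the prices vary arbitrarily from place to place.

We follow the formulation of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [8]. The input is a connected undirected graph $G=(V,E)$ on $n$ nodes and $h$ pairs $s_it_i$ of distinct nodes. Pair $i$ has a positive integer demand $\delta_i$, and $D=\sum_i\delta_i$. Each node $v$ has a monotone sub-additive function $f_v$ with $f_v(0)=0$, given by an oracle. A solution sends $\delta_i$ units of flow from $s_i$ to $t_i$ for every $i$. Its value is $\sum_v f_v(x_v)$, where $x_v$ is the total flow through $v$. Edge costs are modeled by subdividing edges. An important special case is that of concave functions, which may include a fixed charge at $0$.

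This problem is called NMC, and its single-sink case is called NSS. In $k$-NSS only $k$ of the pairs have to be routed. In den-NSS one minimizes the value divided by the number of routed pairs.

Chekuri et al. gave an $O(\log^4h)$-approximation for NMC. Gholami and Hajiaghayi [16] recently achieved $O(\log h)$, matching the hardness inherited from set cover. The hard instances contain large clique minors, whereas physical networks are often close to planar. For the node-weighted Steiner forest problem, which has only fixed charges, planarity is known to permit a constant ratio [13]. To our knowledge, no constant ratio was known for non-uniform buy-at-bulk in planar graphs, even with one sink, unit demands and quasi-polynomial time.

Our main theorem gives such a ratio for the multi-commodity problem.

**Theorem 1.1** *Fix $q$. For every $\epsilon\in(0,1)$ there is a deterministic algorithm for NMC in $K_q$-minor-free graphs that runs in time $\exp\big((\log(nD)/\epsilon)^{O(1)}\big)$. Its ratio is $2+\epsilon$ for concave functions and $3+\epsilon$ for monotone sub-additive functions.*

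Running times omit a factor polynomial in the bit length of the costs. They are quasi-polynomial whenever $D\le 2^{\operatorname{polylog}n}$. The ratio does not depend on $q$. The algorithm routes each pair on one path, and the guarantee holds against solutions that split flow.

With a single sink and concave functions we obtain an approximation scheme.

**Theorem 1.2** *In the same graphs and the same running time, NSS, $k$-NSS and den-NSS can be approximated within $1+\epsilon$ for concave functions and within $2+\epsilon$ for monotone sub-additive functions.*

No such scheme exists for many sinks, unless NP has quasi-polynomial time algorithms.

**Theorem 1.3** *For some $\epsilon_0>0$ it is NP-hard to approximate NMC within $1+\epsilon_0$, even in series-parallel graphs with unit demands and concave node functions.*

### 1.1 Related Work

For the non-uniform problem in general graphs, Meyerson, Munagala and Plotkin [22] gave an $O(\log h)$ ratio for one sink and edge costs. Charikar and Karagiozova [7] gave the first non-trivial multi-commodity ratio. The junction-tree algorithm of [8] was improved to $O(\log^3n)$ for polynomial demands by Kortsarz and Nutov [20], before the tight bound of [16]. Andrews [2] ruled out constant ratios even with edge costs alone, unless NP has randomized quasi-polynomial time algorithms. Some restriction on the graph is therefore necessary in Theorem 1.1.

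In planar graphs, edge-weighted Steiner tree and Steiner forest have polynomial time approximation schemes [6, 5]. Cohen-Addad [10] gave a quasi-polynomial scheme for Steiner tree in minor-free graphs. Quasi-polynomial schemes are also known for cases of Euclidean buy-at-bulk with polynomial demands [12]. Minor-free metrics embed with expected distortion $1+\epsilon$ into graphs of polylogarithmic treewidth [11]. All of these results concern a single metric, whereas a non-uniform instance has a different metric for each load.

The closest work with two unrelated edge weights is on planar length-constrained network design [18, 9, 19]. It gives polynomial time algorithms with logarithmic or polylogarithmic cost ratios. Table 1 summarizes the bounds for buy-at-bulk.

| | Single sink | Multi-commodity |
|---|---|---|
| General graphs, polynomial time | $\Theta(\log h)$ [8, 14] | $\Theta(\log h)$ [16, 14] |
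| Minor-free, concave * | $1+\epsilon$ | $2+\epsilon$; APX-hard |
| Minor-free, sub-additive * | $2+\epsilon$ | $3+\epsilon$; APX-hard |

Table 1: Non-uniform buy-at-bulk with node costs. Starred rows are from this paper. Their algorithms take quasi-polynomial time for polynomial demands.

Several of our ingredients have earlier sources.

- Portals on separators go back to Arora [3] and Thorup [25].
- Mixing cost and length into one metric appears in [21], and is combined with planar separators in [18].
- Voronoi separators of a random sample are used by Pilipczuk, van Leeuwen and Wiese [23].
- Our use of the structure of minor-free graphs resembles that in [11].
- Joining nearby parts of a solution, so that a few guessed nodes classify all terminals, is related to the Steiner forest scheme of [5].

The new elements are a separator that serves all length scales at once, and a way to divide a pair between the two sides while losing a factor of two only once.

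**Organization:** Section 2 reduces the problem to a discrete two-cost form and outlines the algorithm. Section 3 proves the splitting lemma. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3. Section 6 lists open problems. One lemma about minor-free graphs is proved in Appendix A.

## 2 Preliminaries

We assume $q\ge4$, so subdividing edges and adding leaves keep $G$ free of $K_q$ minors. Hidden constants may depend on $q$. We attach a leaf of cost zero to every terminal node and move its demands to that leaf.

**Menus.** In the *menu problem*, each node has a finite list of options $(c,l)$, where $c\ge0$ is a fixed cost and $l\ge0$ is a length. Terminals have the option $(0,0)$. A *selection* picks at most one option at each node. Its fixed cost $C$ is the sum of the chosen costs. Its incremental cost $R$ is the sum over $i$ of $\delta_i$ times the length of a shortest $s_i$–$t_i$ path through selected nodes. We will prove the following.

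**Theorem 2.1** *In $K_q$-minor-free graphs, and in the time of Theorem 1.1, one can find a selection whose fixed and incremental costs sum to at most $(1+\epsilon)\min(C+\chi R)$. The minimum is over all selections. Here $\chi=2$ in general and $\chi=1$ for a single sink.*

Thus the factor two falls only on the incremental cost. For instance, zero lengths give a quasi-polynomial approximation scheme for node-weighted Steiner forest in minor-free graphs.

The next lemma is a version of the standard two-cost reduction [22, 8].

**Lemma 2.2** *Given an NMC instance, one can compute menus such that every selection yields a single-path routing of value at most $C+R$. Conversely, a flow of value $\Phi$ yields a selection with $C+R\le\Phi$ in the concave case, and one with $C\le\Phi$ and $R\le(1+\epsilon)\Phi$ in the sub-additive case.*

**Proof.** For concave $f_v$, take the lines $c+lx$ through $(j,f_v(j))$ and $(j+1,f_v(j+1))$ for $0\le j<D$. They have $c,l\ge0$, and their minimum equals $f_v$ on $\{1,\dots,D\}$. A flow is a convex combination of single-path routings, and by concavity one of these is no more expensive. Both claims follow.

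For sub-additive $f_v$, take the option $(0,f_v(1))$ and the options $(f_v(x),f_v(x)/x)$ for $x=\epsilon(1+\epsilon)^j\le D$, $j\ge0$. Since $f_v(z)\le\lceil z/x\rceil f_v(x)$, each option bounds $f_v$ from above on the positive integers. This gives the first claim.

Now consider a flow with loads $x_v$. If $x_v\ge\epsilon$, choose the option with the largest $x\le x_v$. If $0<x_v<\epsilon$, choose $(0,f_v(1))$. In both cases $c\le f_v(x_v)$ and $lx_v\le(1+\epsilon)f_v(x_v)$. Moving each pair to a shortest path does not increase the incremental cost. □

**Investments.** Let $B$ be the largest, over all pairs, of the least value of $C+R$ needed to route that pair alone. It is found by shortest path computations, and $B\le\min(C+\chi R)\le2hB$. If $B=0$, the union of the individual solutions is optimal. Otherwise discard all options with $c>2hB$ or $l>2hB$. Put $\xi=\epsilon B/n$, and for integers $a\ge0$ define
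$$\ell_v(a)=1+\min\{\lfloor lD/\xi\rfloor:(c,l)\text{ is an option of }v\text{ with }c\le a\xi\},$$
where $\min\emptyset=\infty$. The function $\ell_v$ is non-increasing.

An *investment* is a vector $y\in\mathbb Z_{\ge0}^V$. We write $y(U)=\sum_{v\in U}y_v$ and $|y|=y(V)$, and $\vee$ denotes the pointwise maximum. Under $y$, the edge $uv$ has length $\ell_u(y_u)+\ell_v(y_v)\ge2$. Let $\operatorname{len}_y(P)$ be the length of a path $P$, and let $d_y$ be the resulting distance.

Put $R(y)=\sum_i\frac{\delta_i}{2D}d_y(s_i,t_i)$. Each inner node of a path is counted twice in its length, so we have:

- **(R1)** An investment $y$ gives a selection with $C\le\xi|y|$ and $R\le\xi R(y)$.
- **(R2)** A selection gives an investment $y_v=\lceil c_v/\xi\rceil$ with $\xi|y|\le C+\epsilon B$ and $\xi R(y)\le R+\epsilon B$.

Choose an integer $N=(nD/\epsilon)^{O(1)}$ that bounds $n$, the totals $|y|$ in (R2), and all finite path lengths, and beyond which every $\ell_v$ is constant. Set
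$$g_0=\lfloor\log_{5/4}N\rfloor+1,\qquad\eta=\frac{\epsilon}{100g_0^2},\qquad\lambda=\lceil\log_2(N/\eta)\rceil+1.$$
We call a quantity *small* if it is at most $(\lambda/\eta)^{O(1)}$.

In every metric we break ties by a fixed infinitesimal perturbation of the edge lengths. Shortest paths to a node or to a set are then unique and closed under taking subpaths. We call them *canonical*.

We use the following consequence of random sampling several times.

**Fact 2.3** *Let $\omega$ be a nonnegative weight function on $V$. Any $K$ sets, each of weight at least $\theta>0$, have a hitting set of size at most $1+(\omega(V)/\theta)\ln K$.*

### 2.1 Overview of Algorithmic Ideas

The algorithm divides the demands between two subproblems, both on the whole graph. They share only a small set of *portals*, between which each promises certain distances. We show that a solution of fixed cost $W$ can be divided into solutions of the two subproblems. Each costs at most $4W/5$, and together they cost $(1+O(\eta))W$. The division has a short description, so the algorithm can guess it.

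A natural attempt is to buy a separator made of a few cheap paths and to place portals along it. This works for routes that are about as long as the separator. A much shorter route cannot afford the detour to a portal, and such routes may cross the separator in many places. We therefore copy the part of the solution near these crossings, which we call the *shadow* of the separator, to both sides.

The main task is to keep the shadow light. We sample $k$ nodes in proportion to their fixed cost. Each node then walks towards the sample, always using the smallest length scale at which the sample is cheaply reachable. The shadow of such a walk avoids the sample, so it weighs about $W/k$. The walks form a forest with $k$ trees, and about $\sqrt k$ of its paths form a separator. The total shadow thus weighs about $W/\sqrt k$, up to logarithmic factors.

A second difficulty is that the two ends of a separated pair must agree on a portal. We compute an underestimate $\tilde d(v,z)$ of the distance from each node to each portal. A cheap addition to the solution brings any two portals $z,z'$ within about $\tilde d(v,z)+\tilde d(v,z')$ of each other, for every $v$. Each end of a pair $st$ then picks its own portal $z$ and pays a surcharge of about $(\tilde d(s,z)+\tilde d(t,z))/2$. The two surcharges cover any disagreement, and they at most double the length of the pair.

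## 3 Splitting a Network in a Minor-Free Graph

Given investments $x_1,x_2$ and a set $\Pi$ of portals, the *glued graph* consists of two copies of $G$ identified at $\Pi$. Copy $i$ has the edge lengths given by $x_i$. We write $v^i$ for the node $v$ in copy $i$, and $\Delta$ for distance in the glued graph.

A *split* consists of:

- a partition $V=V_1\cup V_2$;
- a *shared set* $Z\subseteq V$;
- a portal set $\Pi_0$;
- an investment $y^0$;
- a *tolerance* $\kappa:V\to[0,\infty]$.

We write $\kappa(u,v)=\min\{\kappa(u),\kappa(v)\}$.

### 3.1 The splitting lemma

**Lemma 3.1** *There is a small number $p_1$, depending only on $q,N,\eta$, with the following property. Given $\ell$ and an integer $1\le W\le N$, put $\rho=W/p_1$. In time $\exp((\lambda/\eta)^{O(1)})$ one can compute a list of splits. For every investment $y$ with $|y|\le W$ and $\max_vy_v\le\rho$, and every weight function $\nu\ge0$ on $V$, some listed split satisfies (S1)–(S3).*

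**(S1)** *We have $|\Pi_0|\le p_1$, $|y^0|\le\eta W$, $y(Z)\le\eta W$, and $y(V_i)\le3W/4$ for $i=1,2$. Also $\nu(\{v:0<\kappa(v)<\infty\})\le\eta\,\nu(V)$.*

*In the next two properties, $x$ is any investment, and $P$ is any $u$–$v$ path in $G-\Pi_0$ with $x(P)\le\rho$ and $L_P=\operatorname{len}_x(P)<\infty$.*

**(S2)** *If $L_P<\kappa(u)$, then $P\subseteq Z$.*

**(S3)** *Suppose that for $a=1,2$ we have $x_a\ge y^0$ everywhere and $x_a\ge x$ on $V_a\cup Z$. If $u\in V_i$ and $v\in V_j$, then in the graph glued at $\Pi_0$,*
$$\Delta(u^i,v^j)\le L_P+\eta\max\{L_P,\kappa(u,v)\}.$$

The excluded minor is used only through the next lemma, which is proved in Appendix A. A path in a rooted forest is *vertical* if it runs from a node towards its root.

**Lemma 3.2** *For every weight function $y\ge0$ on a $K_q$-minor-free graph $G$, there is a set $A$ of $O(1)$ nodes with the following property. Every rooted forest $\mathcal F$ in $G-A$ with $k$ trees has $O(\sqrt k\log n)$ vertical paths whose union meets every connected subgraph of $G[V(\mathcal F)]$ of weight more than $|y|/2$.*

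### 3.2 Proof of Lemma 3.1

If $|y|\le W/2$, we take $V_2=V$ and let all other parts of the split be empty or zero. So assume $|y|>W/2$. Take $A$ from Lemma 3.2 and let $G'=G-A$.

**Parameters.** We use $\theta=c\eta^2/\lambda^5$ and an integer $m=\Theta(\lambda^{5/2}/\sqrt\theta)$. The constant in $m$ is the one that arises in Step 2 below, and it does not depend on $c$. We take $c>0$ small enough that $m\theta\le\eta/2$. Put
$$r=\frac{\eta W}{m},\qquad\gamma=\frac{\eta}{32m},\qquad\sigma=\frac{\eta}{12\lambda}.$$
Choose $p_1$ small, but large enough that
$$\rho\le r\min\{\gamma,\sigma/4\},\qquad|A|\rho\le W/4,\qquad p_1\ge|A|+m(1+1/\gamma).$$

The *scales* are the powers of two from $1$ to $L^*$, where $L^*$ is the least power of two that is at least $2N/\sigma$. There are $O(\lambda)$ scales. For each scale $L$ let
$$\mu_L(v)=\min_{a\ge0}\Big(\frac ar+\frac{\ell_v(a)}L\Big).$$
Give the edge $uv$ of $G'$ the length $\mu_L(u)+\mu_L(v)$. We also write $\mu_L$ for the resulting path lengths and distances in $G'$. Every path $P$ in $G'$ with $x(P)\le\rho$ satisfies
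$$\mu_L(P)\le\frac{2\rho}r+\frac{\operatorname{len}_x(P)}L.\tag{1}$$
In particular, if $\operatorname{len}_x(P)$ is finite, then $\mu_{L^*}(P)\le\sigma$.

**Step 1: a region with a light boundary.** Order the nodes of $G'$. For an interval $Y$ of this order let
$$U_j(Y)=\{v:\mu_{L^*}(v,Y)\le j\sigma\}.$$
Start with $Y=V(G')$ and $j=0$, so that $y(U_j(Y))\ge W/4$. Repeat the following.

1. The annuli $U_{j'+2}(Y)\setminus U_{j'-2}(Y)$ for $j'=j+2,j+6,\dots$ are disjoint. One of the first $\lceil2/\eta\rceil$ has weight at most $\eta W/2$. Replace $j$ by its index $j'$.
2. Stop if $y(U_j(Y))\le W/2$ or $|Y|=1$.
3. Otherwise halve $Y$, keeping a half for which $y(U_j(Y))\ge W/4$.

There are at most $\lambda$ rounds, and each increases $j$ by at most $12/\eta$. Hence $j\sigma\le1$ at the end. Define
$$X=U_j(Y),\qquad X_1=U_{j+1}(Y)\setminus U_{j-1}(Y),\qquad X_2=U_{j+2}(Y)\setminus U_{j-2}(Y).$$
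Then $y(X)\ge W/4$ and $y(X_2)\le\eta W/2$.

If $y(X)\le W/2$, put $S=\emptyset$ and skip Step 2. Otherwise $Y$ is a single node.

**Step 2: a separator with a light shadow.** A *candidate* is a pair $(Q,L)$, where $L>1$ is a scale and $Q$ is a canonical $\mu_L$-path, possibly a single node. Its *shadow* is
$$\{v:\mu_{L/2}(v,Q)\le1\}.$$
There are $O(\lambda n^2)$ candidates.

Let $\omega=y/W+\nu/\nu(V)$, omitting the second term if $\nu=0$. By Fact 2.3, some set $J\supseteq Y$ of $k=O(\lambda/\theta)$ nodes of $G'$ meets every shadow of $\omega$-weight at least $\theta$.

We define a forest on the nodes $v$ with $\mu_{L^*}(v,J)\le1$. These include all of $X$. Let $L(v)$ be the least scale with $\mu_{L(v)}(v,J)\le1$. For $v\notin J$, the parent of $v$ is the next node on the canonical $\mu_{L(v)}$-path from $v$ to $J$.

Moving to the parent either decreases the scale, or keeps the scale and decreases the distance to $J$. So this is a forest rooted at $J$. Every edge has $\mu_1$-length at least $2$, and hence only the roots have scale $1$.

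Let $S$ be the union of the vertical paths given by Lemma 3.2. Cut these paths into maximal *segments* on which $L(\cdot)$ is constant. Scales are monotone along a vertical path, so the number of segments is $O(\lambda\sqrt k\log n)\le m$.

A segment $Q$ of scale $L$ is a subpath of a canonical $\mu_L$-path to $J$. Thus $Q$ is canonical and $\mu_L(Q)\le1$. If $L>1$, the minimality of the scale of each node of $Q$ shows that the shadow of $Q$ avoids $J$. This shadow therefore has $\omega$-weight less than $\theta$. Consequently,
$$\omega(\text{union of the shadows of all segments})\le m\theta\le\eta/2.\tag{2}$$
A segment of scale $1$ is a single node, and every other segment lies in its own shadow. Hence $y(S)\le\eta W/2+m\rho\le W/4$.

**Step 3: the split.** Whether or not Step 2 was used, each component of $G'[X]-S$ has weight at most $W/2$, and their total weight is at least $W/4$. Order the components by their first nodes. Either one component or an initial run of components has weight in $[W/4,W/2]$. We define the split as follows.

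- $V_1$ is this component or run, and $V_2=V\setminus V_1$.
- $Z$ is the union of $X_2$ and the shadows of the segments.
- $\Pi_0$ consists of $A$ and of portals on the segments. On a segment of scale $L$, take the first node, and then each node whose $\mu_L$-distance from the previous portal exceeds $\gamma$.
- On each segment of scale $L$ with at least one edge, invest at every node $v$ the least amount $a$ that attains $\mu_L(v)$. This costs at most $r$ per segment. Let $y^0$ be the maximum of these investments.
- $\kappa(v)=\infty$ for $v\in X_1$. Otherwise $\kappa(v)$ is the largest $L/8$ over all segments $Q$ of scale $L>1$ with $\mu_{L/2}(v,Q)\le1/2$. If there is no such segment, $\kappa(v)=0$.

Property (S1) follows from (2) and the choice of parameters.

The split is determined by $A$, $Y$, $j$, the ends and scales of at most $m$ segments, and a run of consecutive components. The algorithm lists all choices of these data. It does not need to know $y$, $\nu$ or $J$.

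**Proof of (S2).** If $\kappa(u)=\infty$, then $u\in X_1$ and $\mu_{L^*}(P)\le\sigma$, so $P\subseteq X_2$.

Otherwise $\kappa(u)=L/8$ for a segment $Q$ with $\mu_{L/2}(u,Q)\le1/2$. By (1), $\mu_{L/2}(P)\le2\rho/r+1/4\le1/2$. Hence $P$ lies in the shadow of $Q$.

**Proof of (S3).** If $P$ has nodes both inside and outside $X$, then $u,v\in X_1$ and the claimed bound is infinite. So assume otherwise. Then each component of $P-S$ lies entirely in $V_1$ or entirely in $V_2$.

Let $\Lambda=\max\{L_P,\kappa(u,v)\}$. Suppose $P$ meets a segment $Q$ of scale $L$. Then $L>1$, because $P$ avoids $\Pi_0$. We claim that $L\le8\Lambda$. This is clear if $L\le8L_P$. Otherwise (1) gives $\mu_{L/2}(P)\le1/2$, so both $\kappa(u)$ and $\kappa(v)$ are at least $L/8$.

Follow $P$ from $u^i$. On reaching a node $w$ of a segment $Q$ of scale $L$, let $w'$ be the last node of $P$ on $Q$. Replace $P[w,w']$ by a walk along $Q$ from $w$ to a nearest portal, back to $w$, and on to $w'$. Then continue along $P$.

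In either copy, a subpath of $Q$ has length at most $L$ times its $\mu_L$-length. Moreover $Q$ is $\mu_L$-shortest. By (1), the replacement walk has length at most
$$2\gamma L+L\,\mu_L(P[w,w'])\le\operatorname{len}_x(P[w,w'])+4\gamma L.$$
Each segment is used at most once, so the total increase is at most $32m\gamma\Lambda=\eta\Lambda$.

Every retained part of $P$ consists of at most one component of $P-S$, together with adjacent nodes of $S\setminus\Pi_0\subseteq Z$. So it lies in $V_a\cup Z$ for some $a$, and can be followed in copy $a$ at no extra length. For the first part we may take $a=i$, and for the last part $a=j$. Between consecutive parts we change copies at the portal when needed. □

### 3.3 Rerouting paths through the split

We now extend the lemma to paths that pass through portals. A *link* is an additional edge of fixed positive length between two portals. Links are also included in the glued graph.

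**Lemma 3.3** *Take a split satisfying (S2) and (S3), a set $\Pi'\supseteq\Pi_0$, and any links on $\Pi'$. Suppose that for $a=1,2$ we have $x_a\ge y^0$ everywhere and $x_a\ge x$ on $V_a\cup Z\cup\Pi'$. Let $P$ be a $u$–$v$ path, possibly using links, of finite length $L_P$ under $x$. Suppose every component of $P-\Pi'$ has $x$-weight at most $\rho$. Then, in the graph glued at $\Pi'$:*

*(a) $\Delta(u^i,v^i)\le(1+\eta)L_P$, provided that each of $u,v$ lies in $V_i\cup\Pi'$ or has tolerance greater than $L_P$.*

*(b) $\Delta(u^1,v^2)\le(1+\eta)\max\{L_P,\kappa(u,v)\}$, provided that $u\in V_1$ and $v\in V_2$.*

**Proof.** Call $w^a$ the *home copy* of a node $w\in V_a$. A component of $P-\Pi'$ that lies in $Z$ can be followed in either copy at no extra length. For any other component, (S2) shows that the tolerance of each end is at most the length of the component. By (S3), the home copies of its ends are then joined with stretch at most $1+\eta$.

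An edge from a portal to a node $w$ has no extra length in the home copy of $w$. If $w\in Z\cup\Pi'$, this holds in both copies. So these walks can be concatenated at the portals.

If $u$ lies in a component that is not contained in $Z$, then $\kappa(u)\le L_P$, and the required copy of $u$ is its home copy. The same holds for $v$. This proves (a), and it proves (b) when $P$ contains a portal. The remaining case of (b) follows from (S3). □

## 4 The Recursive Algorithm

### 4.1 Subproblems

A subproblem $I$ consists of length functions $\ell$, a portal set $\Pi$, a table $\Gamma$ of *promises* on $\Pi$, a table $M$ of link lengths on $\Pi$, and a set of requests. Table entries may be infinite.

An investment $y$ is *feasible* if $d_y(z,z')\le\Gamma(z,z')$ for all $z,z'\in\Pi$. Promises must be kept without using links. Requests may use links, and we write $d_y^M$ for distance with the links added. There are two kinds of requests.

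- A *pair request* $(s,t,\delta,K)$, with cap $K\in[0,\infty]$, costs $\delta\min\{d_y^M(s,t),K\}$.
- A *rooted request* $(s,o,\psi)$ has offsets $o:\Pi\to[0,\infty]$ and a nonnegative non-decreasing function $\psi$. It costs $\psi(\varphi)$, where $\varphi=\min_{z\in\Pi}\big(d_y^M(s,z)+o(z)\big)$.

Let $\operatorname{val}(y)$ be $|y|$ plus the cost of all requests. We compare it with the inflated request cost
$$\operatorname{cost}_\alpha(y)=\sum_{\text{rooted}}\psi(\alpha\varphi)+2\alpha\sum_{\text{pairs}}\delta\min\{d_y^M(s,t),K\}.$$

For $0\le g\le g_0$ put $\beta_g=(1+\eta)^g$. Let $\alpha_0=1$ and $\alpha_g=(1+\eta)^{17}\beta_g\alpha_{g-1}$. Then
$$\alpha_g\le(1+\eta)^{18g_0^2}\le1+\epsilon\le2.$$

### 4.2 The algorithm

Let $p_2=c'p_1\lambda$, $p=1+g_0p_2$ and $p_3=c'p_1p^2\lambda/\eta$, for a sufficiently large constant $c'$. All three numbers are small. At level $g\ge1$, a *guess* consists of the following items.

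1. An integer $1\le W\le N$, which fixes $\rho=W/p_1$ and $\tau=\eta\rho/(4p^2)$. Also an investment $b$ with $|b|\le W$ and at most $W/\tau$ nonzero entries. Put $\ell'_v(a)=\ell_v(b_v+a)$.
2. A split from the list of Lemma 3.1 for $\ell'$ and $W$, and a set $\Pi'\supseteq\Pi\cup\Pi_0$ with $|\Pi'\setminus\Pi|\le p_2$.
3. Two tables $\Gamma_1,\Gamma_2$ on the pairs of $\Pi'$, with entries in $\beta_{g-1}\cdot\{1,\dots,N,\infty\}$.
4. A set $F\supseteq\Pi'$ of at most $p_3$ *landmarks*, an integer $\hat y_w\in[0,N]$ for each $w\in F$, and a table on the pairs of $F$ with entries in $\{1,\dots,N,\infty\}$.

Let $M'$ be the shortest path metric on $\Pi'$ generated by $M$, $\Gamma_1$ and $\Gamma_2$. Let $d_F$ be the shortest path metric on $F$ generated by $M$ and the table in item 4.

Using the lengths $\ell'$, define for $v\in V$, $w\in F$ and $z\in\Pi'$
$$e(v,w)=\min\{d_x(v,w):x_w=\hat y_w,\ x(V\setminus\{w\})\le\tau\},$$
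$$\tilde d(v,z)=\min_{w\in F}\big(e(v,w)+d_F(w,z)\big).$$
The values $e(v,w)$ are shortest path lengths under an integer budget. Dynamic programming computes them in time polynomial in $N$.

The child $I_i$ has lengths $\ell'$, portals $\Pi'$, promises $\Gamma_i$ and links $M'$. The requests are distributed as follows.

- A rooted request with $s\in V_i$ goes to $I_i$. Its offsets at new portals are infinite.
- A pair request with both ends in $V_i$ goes to $I_i$. Any other pair request with $\kappa(s,t)=\infty$ goes to $I_1$.
- Every remaining pair request is *divided*. Name its ends so that $s\in V_1$ and $t\in V_2$, and let $\kappa=\kappa(s,t)$. Put
$$o(z)=\frac{\beta_g}2\big(\tilde d(s,z)+\tilde d(t,z)\big),\qquad\psi(\varphi)=\begin{cases}0&\varphi\le4\kappa,\\ \delta\min\{\varphi,K\}&\varphi>4\kappa.\end{cases}$$
Give $(s,o,\psi)$ to $I_1$ and $(t,o,\psi)$ to $I_2$. Also give the *residual pair* $(s,t,\delta,\min\{K,8\kappa\})$ to $I_1$.

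The residual pair covers the case of a route that is too short to visit a portal.

> **Algorithm Solve$(I,g)$**
>
> 1. Start a list of solutions with the zero investment.
> 2. If $g\ge1$, do the following for every guess. Construct $I_1$ and $I_2$, and compute $y_i=\text{Solve}(I_i,g-1)$ for $i=1,2$. If both calls succeed, add $b+y_1+y_2$ to the list.
> 3. Return a feasible solution of least value from the list. Fail if there is none.

Figure 1: The recursive algorithm.

Each call examines $\exp((\lambda/\eta)^{O(1)})$ guesses, and the depth is $g_0=O(\log N)$. Each original pair contributes $O(g_0)$ requests to any subproblem. The running time is therefore as stated in Theorem 1.1.

### 4.3 Analysis of the algorithm

**Lemma 4.1** *Let $0\le g\le g_0$, and let $I$ have at most $p-gp_2$ portals. Suppose an investment $y^*$ satisfies:*

- *$|y^*|\le N$ and $|y^*|<(5/4)^g$;*
- *$\beta_gd_{y^*}\le\Gamma$ on $\Pi$;*
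- *$\operatorname{cost}_{\alpha_g}(y^*)<\infty$.*

*Then Solve$(I,g)$ returns a feasible investment of value at most $\alpha_g|y^*|+\operatorname{cost}_{\alpha_g}(y^*)$.*

We prove the lemma by induction on $g$. If $y^*=0$, and in particular if $g=0$, the zero investment suffices. Otherwise it is enough to exhibit one good guess. We write $\alpha,\beta$ for $\alpha_g,\beta_g$, and $\alpha',\beta'$ for $\alpha_{g-1},\beta_{g-1}$.

**The good guess.** Let $W=|y^*|$. Let $b$ agree with $y^*$ where $y_v^*>\tau$, and be zero elsewhere. Put $y=y^*-b$. We now work with the lengths $\ell'$, under which $y$ gives the same distances as $y^*$ gives under $\ell$.

For each pair request, place the weight $\delta\min\{d_y^M(s,t),K\}$ on both of its ends. This defines $\nu$. Take the split that Lemma 3.1 provides for $y$ and $\nu$, and put $\hat y=y\vee y^0$. Note that $|\hat y|\le2W$.

There are at most $n^2$ canonical $\hat y$-paths. By Fact 2.3, we can choose sets of the permitted sizes such that:

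- $\Pi'\supseteq\Pi\cup\Pi_0$ meets every canonical $\hat y$-path of $\hat y$-weight at least $\rho/4$;
- $F\supseteq\Pi'$ meets every canonical $\hat y$-path of $\hat y$-weight at least $\tau$.

Guess the true values of $\hat y$ and $d_{\hat y}$ on $F$. Writing $\hat d=d_{\hat y}^M$, we then have $d_F=\hat d$ on $F$.

We always take $\hat d$-shortest paths whose link-free parts are canonical. By the choice of $\Pi'$, these paths satisfy the weight condition of Lemma 3.3 with $x=\hat y$.

Next consider two distinct portals $z,z'\in\Pi'$. Choose $v$ to minimize $\tilde d(v,z)+\tilde d(v,z')$. If the minimum is finite, it is attained through two landmarks and two investments from the definition of $e$. Set each of these investments to zero at its own landmark. Let $y'$ be the maximum of the resulting investments over all $z,z'$. Then $|y'|\le2p^2\tau\le\eta W$.

Define
$$x_i^0=\big(y\text{ restricted to }V_i\cup Z\cup\Pi'\big)\vee y^0,\qquad x_i=x_i^0\vee y'.$$
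Complete the guess with $\Gamma_i=\beta'd_{x_i}$ on $\Pi'$. Since $y(\Pi')\le p\tau\le\eta W$, property (S1) gives
$$|x_i|\le\tfrac34W+4\eta W\le\tfrac45W,\qquad|x_1|+|x_2|\le|y|+7\eta W.\tag{3}$$

Let $\Delta$ be distance in the graph glued from $x_1,x_2$ at $\Pi'$, with the links $M$. Let $\Delta^0$ be the corresponding distance for $x_1^0,x_2^0$. Then $\Delta\le\Delta^0$. Since $x_i^0\le\hat y$, we also have $\hat d(u,v)\le\Delta^0(u^i,v^j)$.

Cutting a path of the glued graph at its portals shows that
$$M'(z,z')\le\beta'\Delta(z,z'),\qquad d_{x_i}^{M'}(u,v)\le\beta'\Delta(u^i,v^i).\tag{4}$$

**Claim 4.2** *For all $v\in V$ and $z,z'\in\Pi'$,*
$$\tilde d(v,z)\le\hat d(v,z)\qquad\text{and}\qquad M'(z,z')\le\beta\big(\tilde d(v,z)+\tilde d(v,z')\big).$$

**Proof.** Let $w$ be the first landmark on a $\hat d$-shortest path from $v$ to $z$. No link is used before $w$, and the nodes before $w$ have total $\hat y$-weight less than $\tau$. So $e(v,w)$ is at most the length of this prefix. The first inequality follows.

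For the second, we may assume that $z\ne z'$, that $v$ is the minimizer chosen above, and that the right side is finite. Let $w,w'$ be the two landmarks. Let $\bar z$ be the first portal on a $\hat d$-shortest path from $w$ to $z$, and define $\bar z'$ likewise.

Let $x$ be the maximum of the following investments:

- $\hat y$ restricted to $\Pi'$ and to the two subpaths $w$–$\bar z$ and $w'$–$\bar z'$;
- the two investments that attain $e(v,w)$ and $e(v,w')$.

Then $x\le\hat y\vee y'$ and $x(V\setminus\Pi')\le\rho/2+2\tau\le\rho$. Under $x$ there is a $\bar z$–$\bar z'$ path of length at most
$$\hat d(\bar z,w)+e(v,w)+e(v,w')+\hat d(w',\bar z').$$
Apply Lemma 3.3(a) to this path. Apply it also, with $\hat y$, to the subpaths $\bar z$–$z$ and $\bar z'$–$z'$. Together these give $\Delta(z,z')\le(1+\eta)\big(\tilde d(v,z)+\tilde d(v,z')\big)$. Now use (4). □

**Claim 4.3** *With each term evaluated in its own subproblem,*
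$$\operatorname{cost}_{\alpha'}(x_1)+\operatorname{cost}_{\alpha'}(x_2)\le\operatorname{cost}_\alpha(y^*).$$

**Proof.** For a request that is not divided, Lemma 3.3(a) and (4) show that its distance, or its value $\varphi$, grows by a factor of at most $\beta$. Since $\alpha'\beta\le\alpha$, this settles the rooted requests of $I$.

Consider a pair request, and put $d=\hat d(s,t)$, $\bar d=\min\{d,K\}$ and $\kappa=\kappa(s,t)$. We show that its contribution to the left side is at most
$$2\alpha'\beta(1+\eta)\,\delta\bar d+16\alpha'\delta\bar d\cdot\mathbf 1[0<\kappa<\infty].\tag{5}$$
For an undivided pair this follows from the previous paragraph. So suppose the pair is divided.

Suppose first that $d\ge K$. Each of the two rooted requests costs at most $\delta K$. The residual pair contributes at most $2\alpha'\delta K$, and it contributes zero if $\kappa=0$. So (5) holds.

Now let $d<K$. Every path from $s^1$ to $t^2$ contains a portal. By Lemma 3.3(b), some $z\in\Pi'$ satisfies
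$$\Delta^0(s^1,z)+\Delta^0(z,t^2)\le(1+\eta)\max\{d,\kappa\}.$$
By Claim 4.2, the same bound holds for $\tilde d(s,z)+\tilde d(t,z)$. Let both rooted requests use $z$. By (4), their values $\varphi_s,\varphi_t$ satisfy
$$\alpha'(\varphi_s+\varphi_t)\le2\alpha'\beta(1+\eta)\max\{d,\kappa\}.\tag{6}$$

- If $d\ge\kappa$, then (6) bounds the two rooted requests by the first term of (5). The residual pair contributes at most $16\alpha'\delta\kappa$, which is at most the second term.
- If $d<\kappa$, then the right side of (6) is at most $4\kappa$, so both rooted requests contribute zero. Both $s$ and $t$ have tolerance greater than $d$. Lemma 3.3(a) and (4) give $d_{x_1}^{M'}(s,t)\le\beta d$. So the residual pair is bounded by the first term of (5).

This proves (5).

Over all pairs, $\sum\delta\bar d\le\nu(V)/2$. A pair with $0<\kappa<\infty$ has an end of positive finite tolerance. By (S1), such pairs have $\sum\delta\bar d\le\eta\,\nu(V)$. The sum of (5) is therefore at most
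$$\alpha'\big(\beta(1+\eta)+16\eta\big)\nu(V)\le\alpha\,\nu(V).$$
The last expression is exactly the contribution of the pair requests to $\operatorname{cost}_\alpha(y^*)$. □

By (3), Claim 4.3 and the definition of $\Gamma_i$, the induction hypothesis applies to $I_i$ and $x_i$. Hence both recursive calls return feasible investments $y_1,y_2$. Put $\bar y=b+y_1+y_2$, which we evaluate with the original lengths $\ell$.

**Claim 4.4** *The investment $\bar y$ is feasible for $I$, and $\operatorname{val}(\bar y)\le|b|+\operatorname{val}(y_1)+\operatorname{val}(y_2)$.*

**Proof.** The children keep their promises, so $d_{\bar y}\le\min\{\Gamma_1,\Gamma_2\}$ on $\Pi'$.

Let $z,z'\in\Pi$ with $\Gamma(z,z')<\infty$. Apply Lemma 3.3(a), without links, to the canonical $\hat y$-path between them. Cutting the resulting path at its portals gives
$$d_{\bar y}(z,z')\le\beta'(1+\eta)\,d_{\hat y}(z,z')\le\beta\,d_{y^*}(z,z')\le\Gamma(z,z').$$
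So $\bar y$ is feasible.

We also have $d_{\bar y}^M\le M'$ on $\Pi'$, and hence $d_{\bar y}^M\le d_{y_i}^{M'}$ everywhere. Thus an undivided request costs no more in $I$ than in its child.

For a divided pair, average the second inequality of Claim 4.2 over $v=s$ and $v=t$. This gives $M'(z,z')\le o(z)+o(z')$ for all portals. The values $\varphi_s,\varphi_t$ under $y_1,y_2$ therefore satisfy
$$d_{\bar y}^M(s,t)\le\varphi_s+\varphi_t.$$

If the residual pair pays for its distance, or if any of the three requests pays $\delta K$, then the original request is paid for. Otherwise the residual pair pays $8\kappa\delta$, and the rooted requests pay at least $\delta(\varphi_s-4\kappa)$ and $\delta(\varphi_t-4\kappa)$. Their sum is at least $\delta\,d_{\bar y}^M(s,t)$. □

**Proof of Lemma 4.1.** By Claim 4.4, the induction hypothesis, (3) and Claim 4.3,
$$\operatorname{val}(\bar y)\le|b|+\alpha'(|y|+7\eta W)+\operatorname{cost}_\alpha(y^*)\le\alpha W+\operatorname{cost}_\alpha(y^*).$$
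The investment $\bar y$ is feasible and appears in the list of the algorithm. □

### 4.4 Proof of Theorems 1.1 and 1.2

**Proof of Theorem 2.1.** In the multi-commodity case, start with no portals and with the pair requests $(s_i,t_i,\delta_i/(2D),\infty)$.

In the single-sink case, the sink is the only portal. Each source has a rooted request with offset zero and $\psi(\varphi)=\delta_i\varphi/(2D)$.

Let $y^*$ be the investment obtained by (R2) from a selection that minimizes $C+\chi R$. In both cases $\operatorname{cost}_\alpha(y^*)=\alpha\chi R(y^*)$. By Lemma 4.1, Solve$(I,g_0)$ returns an investment of value at most $(1+\epsilon)(|y^*|+\chi R(y^*))$. By (R1) and (R2), this gives a selection of total cost at most
$$(1+\epsilon)(C+\chi R+3\epsilon B)\le(1+\epsilon)(1+3\epsilon)(C+\chi R).$$
Rescaling $\epsilon$ completes the proof. □

**Proof of Theorem 1.1.** By Lemma 2.2, $\min(C+2R)$ is at most $2\,\mathrm{OPT}$ in the concave case and at most $(3+2\epsilon)\,\mathrm{OPT}$ in the sub-additive case. Apply Theorem 2.1 and rescale $\epsilon$. □

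**Proof of Theorem 1.2.** For NSS, the corresponding bounds on $\min(C+R)$ are $\mathrm{OPT}$ and $(2+\epsilon)\,\mathrm{OPT}$.

For $k$-NSS, let $B$ be the $k$-th smallest cost of routing a pair alone. Then $B\le\min(C+R)\le kB$, so the rounding of Section 2 applies. Give each subproblem a quota $k$, and count only its $k$ cheapest requests in $\operatorname{val}$ and in $\operatorname{cost}_\alpha$. Add to each guess two quotas with $k_1+k_2=k$.

In the analysis, let $k_i$ be the number of requests counted for $y^*$ that go to $I_i$. All requests are rooted, and Claims 4.3 and 4.4 bound rooted requests one at a time. So Lemma 4.1 still holds.

For den-NSS, try every $k$ and return the solution of least density. □

## 5 Hardness in Series-Parallel Graphs

The reduction is in the spirit of the hardness proof for prize-collecting Steiner forest in series-parallel graphs [4].

**Proof of Theorem 1.3.** Vertex cover is APX-hard in cubic graphs [1]. Let $H$ be a cubic graph with $m$ edges and minimum vertex cover size $c\ge m/3$. We build the following instance.

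- There are two adjacent hubs $a$ and $b$, each with the function $f(x)=x$.
- For each $u\in V(H)$ there is a node $w_u$ adjacent to both hubs. It costs $1$ if it carries any flow.
- For each edge $e=uv$ of $H$ there is a unit demand pair $s_et_e$ of zero-cost nodes. The node $s_e$ is adjacent to $a$ and $w_u$, and $t_e$ is adjacent to $b$ and $w_v$.

The graph is built from one edge by repeatedly joining a new node to both ends of an edge. Hence it is series-parallel. The functions are concave, so we may consider single-path routings.

Every $s_e$–$t_e$ path contains a hub. If the path avoids $w_u$ and $w_v$, it contains both hubs. If $w_u$ or $w_v$ is available, one hub suffices. So a vertex cover of size $c$ gives a routing of value at most $m+c$.

Conversely, take a routing of value $\Phi$. Choose every $u$ for which $w_u$ is used, and add one end of each edge that remains uncovered. This is a vertex cover of size at most $\Phi-m$.

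Thus $\mathrm{OPT}=m+c\le4c$, and a $(1+\epsilon)$-approximation for NMC gives a $(1+4\epsilon)$-approximation for vertex cover. □

## 6 Discussion and Future Work

Our algorithms do not run in polynomial time. Each of the $\Theta(\log N)$ levels can lose only a small fraction of the cost, and this leads to polylogarithmically many guessed nodes per level. Whether planar NSS has a polynomial time constant-factor approximation remains open.

The running time also depends on $D$, because a path of the forest in Section 3.2 can pass through $\Theta(\log N)$ length scales. We do not know how to handle exponentially large demands in quasi-polynomial time.

Finally, for concave NMC in minor-free graphs with polynomial demands, the best ratio achievable in quasi-polynomial time lies between $1+\epsilon_0$ and $2+\epsilon$, unless NP has quasi-polynomial time algorithms. The factor two in our analysis comes entirely from the offsets of divided pairs. Any improvement within this framework has to change that step.

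## A Proof of Lemma 3.2

The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each adjacent bag made into a clique. An *apex graph* is one that becomes planar when some node is deleted. We use three published results.

**(T1)** (Grohe [17].) For each $q$ there are constants $c_1,c_2$ such that every $K_q$-minor-free graph has a tree decomposition with the following property. From each torso one can delete at most $c_1$ nodes so that, in every minor of the remainder, every ball of radius $R$ has treewidth at most $c_2R$.

In particular, the remainder excludes a fixed apex graph as a minor, namely a large grid together with a universal node.

**(T2)** (Fomin, Golovach and Thilikos [15].) For each apex graph there is a constant $c_3$ with the following property. Every connected graph that excludes it as a minor and has treewidth at least $c_3t$ can be contracted to a triangulated $t\times t$ grid in which one corner is joined to the whole boundary.

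**(T3)** (Seymour and Thomas [24].) Take a family of connected node sets, any two of which intersect or are joined by an edge. In every tree decomposition, some bag meets all of them.

We need one consequence of (T2). Suppose a graph excludes a fixed apex graph as a minor and is covered by $k$ balls of radius $R\ge1$. Then its treewidth is $O(R\sqrt k)$. Indeed, contraction preserves such a cover. In the grid of (T2), a ball of radius $R$ covers only $O(R^2)$ of the nodes that are farther than $2R$ from the boundary. Hence $t=O(R\sqrt k)$ in each component.

**Proof of Lemma 3.2.** Take the decomposition of (T1). It has a bag $U$ such that every component of $G-U$ has weight at most $|y|/2$. Let $H$ be the torso of $U$, and let $A\subseteq U$ be the set deleted in (T1).

The neighbors of each component of $G-U$ form a clique of $H$. Therefore the nodes of $U$ on any path of $G-A$, taken in order, form a walk in $H-A$.

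Let $\mathcal F$ be a rooted forest in $G-A$ with $k$ trees. Partition it into *heavy paths* by joining each non-leaf node to a child with the largest subtree. These paths are vertical. Any path of $\mathcal F$ changes heavy paths at most $2\log_2n$ times.

Define a graph $H'$ whose nodes are the heavy paths that meet $U$. Two of them are adjacent if $H$ has an edge between them. Each such heavy path meets $U$ in a connected set of $H-A$. So $H'$ is a minor of $H-A$, and it excludes a fixed apex graph.

Two nodes of $H'$ from the same tree of $\mathcal F$ are at distance at most $2\log_2n$ in $H'$. Thus $H'$ is covered by $k$ balls of that radius, and its treewidth is $O(\sqrt k\log n)$.

Now let $C$ be a connected subgraph of $G[V(\mathcal F)]$ of weight more than $|y|/2$. By the choice of $U$, it meets $U$. The heavy paths that meet $C\cap U$ form a connected set of $H'$, which we call the *trace* of $C$.

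Any two such subgraphs share a node. If that node is in $U$, their traces intersect. Otherwise it lies in a component of $G-U$, and both subgraphs contain a neighbor of this component. These neighbors are equal or adjacent in $H$. So the two traces intersect or are joined by an edge.

By (T3), some $O(\sqrt k\log n)$ nodes of $H'$ meet all traces. The corresponding heavy paths meet every such subgraph $C$. □
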